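# The Secretary Problem with a Sample in Adversarial and Random Order at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaplan, Naori and Raz introduced a secretary problem in which a random $p$-fraction of the candidates is shown in advance, and the rest arrive in adversarial or in random order. They proved that when the sample is large, no algorithm is optimal for both orders. We ask for which sample sizes the two goals conflict, and by how much. Our results concern the limit of many candidates with $p\in(0,1)$ fixed, and allow randomized algorithms that see numerical values.

For every $p\le 1/e$ we determine exactly which pairs of competitive-ratios one algorithm can guarantee. They form an explicit polygon. As $p\to0$ the conflict disappears: the largest fraction of both optima that can be kept at once is $1-(1+o(1))\sqrt{(e/2)\,p\ln(1/p)}$. We also prove that one algorithm can be optimal for both orders if and only if $p=1/e$. For $p\ge1/2$ we determine a segment of the optimal trade-off. Finally, we show that approaching the Hill–Kertz ratio $0.745$ in random order drives the adversarial-order ratio to zero.

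## 1 Introduction

A decision maker who has data from the past rarely knows whether the future will arrive in a benign order. Kaplan, Naori and Raz [9] model such data as follows. An adversary chooses $n+h$ candidates, and $h$ random ones, the *history set*, are shown to the player. The other $n$ arrive online, and she may accept one of them. The arrival order is adversarial in the AOS model and uniformly random in the ROS model. Write $p$ for the limit of $h/(n+h)$.

The optimal AOS ratio is $\min\{p,1/2\}$ [9]. For $p\le 1/e$ the optimal ROS ratio is $1/(e(1-p))$ [9, 2]. A player who does not know which model she faces needs one algorithm with an AOS ratio $a$ and an ROS ratio $r$. Kaplan et al. showed that $a+r\le1$. They attained $(1/2,1/2)$ for $h\ge n$, and $(1/e,1-1/e)$ for $h\ge n(n-1)$.

For $p\le1/e$ the two optimal ratios sum to less than $1$, so this bound says nothing. Yet the optimal algorithms look incompatible. The AOS algorithm accepts the first candidate who beats the history, and its ROS ratio vanishes as $p\to0$. The ROS algorithm waits until it has seen a $1/e$ fraction of all the candidates, and for $p<1/e$ its AOS ratio is zero. For small $p$, tossing a coin between them keeps about half of each optimum. We therefore ask: *for which sample sizes must the player choose between the models, and what does the choice cost?*

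Our main result (Theorem 3.1) answers this completely for $p\le1/e$. The optimal algorithms count the arrivals that beat the history, including those that are not best so far. They try to stop once, when the count reaches a secret random number. If that candidate is not the best so far, they switch to the classical waiting rule. The secret attempt protects against the adversary, and in random order it is cheap, since it usually comes early and fails. We prove that no algorithm beats mixtures of these rules and the classical rule. In particular, for small $p$ almost all of both optima can be kept (Corollary 3.9).

We then consider every $p$. For $p\le1/2$ we find the best ROS ratio of an AOS-optimal algorithm (Theorem 4.1). Simultaneous optimality turns out to be possible at exactly one sample size, $h\sim n/(e-1)$ (Theorem 4.2).

For large samples, we attain a segment of the line $a+r=1$ with $h=n$ (Theorem 5.1). In [9], points on this line other than $(1/2,1/2)$ used a quadratic sample. On the other hand, the line is not attainable all the way to the Hill–Kertz bound $r\le 1/\beta\approx0.745$ (Theorem 5.2). We do not determine the entire trade-off for $p>1/e$.

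| Sample fraction | Result |
|---|---|
| $p\le1/e$ | all achievable pairs $(a,r)$ |
| $p\le 1/2$ | the best $r$ when $a$ is optimal |
| $p\ge1/2$ | $a+r=1$ is attained for $0.392\le a\le 1/2$ |
| every $p$ | both optima are attained together iff $p=1/e$ |
| every $p$ | $r\le1/\beta-a^3/1250$ |

*Table 1: Overview of the results, for $n\to\infty$.*

### 1.1 Further Related Work

Each model has been studied on its own. Correa, Cristi, Epstein and Soto [2] found the optimal comparison-based algorithms for random order with independent sampling. Their ratio tends to $0.745$ as $p\to1$. Correa et al. [4] study the related i.i.d. problem with samples. Correa et al. [3] maximize the probability of accepting the best online candidate, with a separate optimal algorithm for each order.

Simultaneous adversarial and stochastic guarantees were studied for budgeted allocation by Mirrokni, Oveis Gharan and Zadimoghaddam [13]. In optimal stopping, Kehne and Kesselheim [10] study a different trade-off, between correct and incorrect distributional advice. Like them, in Theorem 5.2 we bound the loss from suboptimal decisions on the extremal distribution of Hill and Kertz [8, 11] (see also [12]).

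Soto and Valdevenito [15] also choose a random index among the candidates that beat a sample. In their setting an oracle reveals the number of such candidates, and the indexed candidate is always accepted. Our reduction to comparison-based algorithms is the Ramsey argument of Moran, Snir and Manber [14], which is also used in [9]. The device of presenting a huge candidate last is from [9]. Lemma 3.3 is a form of the duality behind the secretary linear program of Buchbinder, Jain and Singh [1].

### 1.2 Organization of the paper

Section 2 gives the definitions. Section 3 treats $p\le1/e$, first the algorithms and then the matching upper bound. Section 4 characterizes simultaneous optimality, and Section 5 treats large samples. Section 6 lists open questions. Three calculations are deferred to the appendix.

## 2 The Two Models

Let $m=n+h$. An adversary picks candidates with values $\alpha_1\ge\dots\ge\alpha_m\ge0$, with ties broken consistently. The player receives $n$ and the values of a uniformly random set $H$ of $h$ candidates. The remaining candidates form the online set $O$. Their values are revealed one at a time, and she may irrevocably accept one on arrival.

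In the ROS model the order of $O$ is uniformly random. In the AOS model the adversary chooses it, knowing $H$ and the algorithm but not its random bits. An algorithm is *$c$-competitive* if $\mathbb E[\mathrm{ALG}]\ge c\,\mathbb E[\max O]$ on every instance. It is *ordinal* if it only compares values.

Throughout, $n\to\infty$ and $h/m\to p\in(0,1)$, and we put $q=1-p$. Let $\mathcal R(p)$ be the set of pairs $(a,r)\in[0,1]^2$ for which, along every such sequence, some algorithm is both $(a-o(1))$-competitive in the AOS model and $(r-o(1))$-competitive in the ROS model. Randomizing between algorithms shows that $\mathcal R(p)$ is convex. Our upper bounds hold along each individual sequence.

We use three results of [9].

* The largest $a$ occurring in $\mathcal R(p)$ is $a^*(p)=\min\{p,1/2\}$.
* Every $(a,r)\in\mathcal R(p)$ satisfies $a+r\le1$.
* An ROS guarantee also holds when the history and the online values are i.i.d. draws from a distribution.

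Let $r^*(p)$ be the supremum of $r$ over $\mathcal R(p)$. Let $F_k$ be the probability that the algorithm accepts one of $\alpha_1,\dots,\alpha_k$.

**Lemma 2.1.** *In either model, suppose that for each fixed $k$ we have $F_k\ge c(1-p^k)-o(1)$, uniformly over instances and adversaries. Then the algorithm is $(c-o(1))$-competitive.*

*Proof.* Let $G_k\to1-p^k$ be the probability that one of $\alpha_1,\dots,\alpha_k$ is online, and put $\alpha_{m+1}=0$. Then $\mathbb E[\mathrm{ALG}]=\sum_k(\alpha_k-\alpha_{k+1})F_k$ and $\mathbb E[\max O]=\sum_k(\alpha_k-\alpha_{k+1})G_k$. Fix $k_0$. For $k\le k_0$ we have $F_k\ge(c-o(1))G_k$. For $k>k_0$ we have $F_k\ge F_{k_0}\ge(c-p^{k_0}-o(1))G_k$. Let $k_0\to\infty$. ∎

Call an online candidate *high* if it beats all of $H$. Call it a *record* if it also beats all earlier online candidates. The number $N$ of high candidates satisfies $\Pr[N=j]\to pq^j$. We number the online positions $\ell=h+1,\dots,m$, and call $t_\ell=\ell/m$ the *time* of position $\ell$. Put
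$$z=z(t)=1-\frac pt,\qquad g_j(t)=\frac{p}{t^2}\,z^{j-1}.$$

In the ROS model, the rank of position $\ell$ among the $\ell$ candidates seen so far is uniform, and these relative ranks are independent. So if $j-1$ high candidates precede position $\ell$, it is a record with probability $1/\ell$ and a high non-record with probability $(j-1)/\ell$.

Exactly $j-1$ high candidates precede $\ell$ when the best $j-1$ earlier candidates are online and the next best is in $H$. This has probability $(p/t_\ell)z(t_\ell)^{j-1}+o(1)$. Hence, for fixed $j$ and uniformly in $\ell$,
$$\Pr[\text{the $j$-th high candidate is at position $\ell$ and is a record}]=\frac{g_j(t_\ell)+o(1)}{m}.\tag{1}$$
The corresponding probability for a non-record is $j-1$ times as large.

Finally, whatever the earlier relative ranks are, a record at time $t$ is $\alpha_1$ with probability $t$. It is one of $\alpha_1,\dots,\alpha_k$ with probability $1-(1-t)^k+o(1)$.

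## 3 Short History

For $p\le1/e$ and $j\ge1$ define
$$L_j=\int_p^{1/e}g_j(t)\Big(\frac1e-t\Big)dt+\int_{1/e}^1(1-z^{j-1})(1+\ln t)\,dt .$$
Let $(a_0,r_0)=(0,\frac1{eq})$, and for $J\ge1$ let
$$a_J=\frac{1-q^J}{J},\qquad r_J=\frac1q\Big(\frac1e-\frac1J\sum_{j=1}^JL_j\Big).$$
Let $J_0\ge1$ be the largest integer with $q^{J_0}\ge1/2$.

**Theorem 3.1.** *For $0<p\le1/e$, a pair in $[0,1]^2$ belongs to $\mathcal R(p)$ if and only if it is coordinatewise at most a convex combination of $(a_0,r_0),\dots,(a_{J_0},r_{J_0})$.*

For example, $L_1=\frac1e-p\ln\frac1p$ and $L_2=L_1-\frac1{2e}+\frac{3p}2-\frac{ep^2}2$. At $p=0.01$ this gives $(a_1,r_1)\approx(0.01,0.047)$ and $(a_2,r_2)\approx(0.00995,0.132)$. Giving up half a percent of the AOS ratio nearly triples the ROS ratio.

### 3.1 The Algorithm

> **Algorithm $A_J$** (for $J\ge1$)
> 1. Draw $K$ uniformly from $\{1,\dots,J\}$.
> 2. Reject all candidates before the $K$-th high candidate.
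> 3. If that candidate is a record, accept it.
> 4. Otherwise, accept the first later record whose time exceeds $1/e$.

The algorithm $A_0$ accepts the first record whose time exceeds $1/e$. The algorithm $A_1$ accepts the first high candidate, and is the short-history algorithm of [9].

**Lemma 3.2.** *For any $p$ and any $J\ge1$ with $q^J\ge1/2$, algorithm $A_J$ is $(a_J-o(1))$-competitive in the AOS model.*

*Proof.* Fix $k$ and suppose that $1\le N\le J+k-1$. The high candidates are $\alpha_1,\dots,\alpha_N$. The first of $\alpha_1,\dots,\alpha_{\min\{k,N\}}$ to arrive is a record, and at most $N-\min\{k,N\}\le J-1$ high candidates precede it. It is therefore accepted with probability at least $1/J$. Thus
$$F_k\ge \frac qJ\,(1-q^{J+k-1})-o(1).$$
By Lemma 2.1 it suffices to show that $q(1-q^{J+k-1})\ge(1-q^J)(1-p^k)$. Equality holds at $k=1$. From $k$ to $k+1$, the left side grows by $pq\cdot q^Jq^{k-1}$ and the right side by $pq\cdot(1-q^J)p^{k-1}$. The former is at least the latter, since $q^J\ge1/2$ and hence $q\ge p$. ∎

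For the ROS model we charge an algorithm for each deviation from the classical rule. Let $\sigma_\ell$ be the probability that it accepts a record at position $\ell$. Let $\pi_\ell$ be the probability that it reaches position $\ell$, sees a record there, and rejects it.

**Lemma 3.3.** *For $p\le1/e$, every ordinal algorithm in the ROS model satisfies*
$$F_1\le\frac1e-\sum_{t_\ell\le1/e}\sigma_\ell\Big(\frac1e-t_\ell\Big)-\sum_{t_\ell>1/e}\pi_\ell\,t_\ell(1+\ln t_\ell)+o(1).$$
*Equality holds, up to $o(1)$, if the algorithm accepts only records.*

*Proof.* Define $U_m=0$ and $U_{\ell-1}=U_\ell+d_\ell^+/\ell$, where $d_\ell=t_\ell-U_\ell$. This is the recursion of the classical secretary problem. Its solution is $U_\ell=\max_{\ell\le s\le m}\frac sm\sum_{i=s}^{m-1}\frac1i$ (see [5, 6]). So, uniformly in $\ell\ge h$, we have $U_\ell=1/e+o(1)$ for $t_\ell\le1/e$, and $U_\ell=t_\ell\ln(1/t_\ell)+o(1)$ otherwise.

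Let $S_\ell$ be the probability that nothing is accepted up to position $\ell$. Let $\nu_\ell$ be the probability of accepting a non-record at $\ell$. Then $S_\ell=S_{\ell-1}-\sigma_\ell-\nu_\ell$. Independence of the relative ranks gives $\sigma_\ell+\pi_\ell=S_{\ell-1}/\ell$. Therefore
$$S_{\ell-1}U_{\ell-1}-S_\ell U_\ell=(\sigma_\ell+\pi_\ell)d_\ell^++(\sigma_\ell+\nu_\ell)U_\ell.$$
Summing over $\ell$ and subtracting $F_1=\sum_\ell\sigma_\ell(d_\ell+U_\ell)$, we get
$$U_h-F_1=\sum_\ell\big(\sigma_\ell(-d_\ell)^++\pi_\ell d_\ell^++\nu_\ell U_\ell\big).$$
Now substitute the estimate for $U_\ell$. The total error is $o(1)$, because $\sigma_\ell+\pi_\ell\le1/h$. ∎

The probability of accepting $\alpha_1$ does not by itself give a competitive-ratio, since $\alpha_1$ may be in the history. We also need $A_J$ not to stop too late. With $\bar s=\max\{s,1/e\}$, put
$$D(s)=\int_{\bar s}^1\frac{\bar s}{t^2}\,t(q-t)\,dt=\bar s\Big(q\ln\frac1{\bar s}-1+\bar s\Big).$$

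**Proposition 3.4.** *For $p\le1/e$ and $1\le J\le J_0$,*
$$Q_J:=\int_p^1(1-z^J)(q-t)\,dt+\int_p^1D(t)\sum_{j=1}^J(j-1)g_j(t)\,dt\ \ge0.$$

The proof is in Appendix A.1.

**Lemma 3.5.** *For $p\le1/e$ and $0\le J\le J_0$, algorithm $A_J$ is $(r_J-o(1))$-competitive in the ROS model.*

*Proof.* For $J\ge1$, condition on $K=j$. Up to time $1/e$, the algorithm accepts a record exactly when it is the $j$-th high candidate. After time $1/e$, it reaches and rejects a record exactly when it is the $i$-th high candidate for some $i<j$. Since $t\sum_{i<j}g_i(t)=1-z^{j-1}$, Lemma 3.3 and (1) give success probability $1/e-L_j+o(1)$. Hence $F_1=qr_J+o(1)$. By Lemma 3.3 this holds for $J=0$ too.

Let $\tau$ be the time of acceptance, with $\tau=0$ if nothing is accepted. We claim that
$$\mathbb E[\tau(q-\tau)]\ge-o(1).\tag{2}$$
The first record after time $\bar s$ has limiting density $\bar s/t^2$. So entering Step 4 at time $s$ contributes $D(s)+o(1)$ to the expectation. For $J=0$ the expectation tends to $D(p)=\frac1e(\frac1e-p)\ge0$. For $J\ge1$, by (1), it tends to
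$$\frac1J\sum_{j=1}^J\int_p^1g_j(t)\big(t(q-t)+(j-1)D(t)\big)dt=\frac{Q_J}J\ge0.$$

Inequality (2) says that $\mathbb E[\tau(1-\tau)]\ge p\,\mathbb E[\tau]-o(1)$. Jensen's inequality for the law of $\tau$ reweighted by $\tau$ then gives $\mathbb E[\tau(1-\tau)^i]\ge p^i\,\mathbb E[\tau]-o(1)$ for each fixed $i$. Since $\mathbb E[\tau]=F_1$,
$$F_k=\sum_{i=0}^{k-1}\mathbb E[\tau(1-\tau)^i]+o(1)\ge r_J(1-p^k)-o(1).$$
Lemma 2.1 completes the proof. ∎

### 3.2 A Matching Upper Bound

The next two lemmas hold for every $p\in(0,1)$.

**Lemma 3.6.** *Suppose that $\mathrm{ALG}$ attains $(a,r)$. For each $n,h$ there are an infinite set $V\subseteq\mathbb N$ and an ordinal algorithm $\mathrm{ALG}'$ with the following properties.*

1. *The two algorithms can be coupled so that, except with probability at most $1/n$, they agree for as long as all values seen are distinct members of $V$.*
2. *$\mathrm{ALG}'$ has $F_1\ge qa-o(1)$ against every AOS adversary, and $F_1\ge qr-o(1)$ in the ROS model.*

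*Proof.* Describe $\mathrm{ALG}$ by its probabilities of accepting at position $\ell$, given that it reaches $\ell$ and given the values seen. An $\ell$-subset of $\mathbb N$ can be arranged into a history and an online prefix in finitely many ways. Color the subset by the list of the corresponding probabilities, rounded down to multiples of $n^{-2}$.

The infinite Ramsey theorem [7], applied for $\ell=h+1,\dots,m$ in turn, gives an infinite $V$ on which each of these colorings is constant. The rounded probabilities define $\mathrm{ALG}'$, and a union bound gives the first property.

For the second, take distinct values in $V$ with $\alpha_2\le\alpha_1/n$. Then $\mathbb E[\max O]\ge\alpha_1n/m$. Also $\mathbb E[\mathrm{ALG}]\le\alpha_1(F_1+2/n)$, where $F_1$ refers to $\mathrm{ALG}'$. ∎

The key step shows that an AOS guarantee constrains the algorithm on random inputs in two ways. It must spend some probability on each record. It must also keep some probability for records that the adversary could still present.

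**Lemma 3.7.** *Fix $M\ge1$. Suppose that an ordinal algorithm has $F_1\ge qa-o(1)$ against every AOS adversary. Then there are numbers $x_1\ge\dots\ge x_M\ge0$, depending on $n$, with sum at most $1$, such that*
$$a\le\sum_{j=1}^Mpq^{j-1}x_j+q^M+o(1).\tag{3}$$
*Moreover, let $j\le M$ and $\ell\le m-M$. In the ROS model, condition on the $j$-th high candidate being a record at position $\ell$. Then the algorithm accepts it with probability at least $x_j$, and reaches and rejects it with probability at least $x_{j+1}+\dots+x_M$.*

*Proof.* Encode the online sequence by a word of length $n$. Write $2$ for a record, $1$ for a high non-record, and $0$ for any other candidate. The possible words are those whose first nonzero letter, if any, is $2$. If there is a nonzero letter, the last $2$ is $\alpha_1$.

For a possible prefix $u$, let $P(u)$ be the probability of accepting exactly at the last letter of $u$, in the ROS model conditioned on the word starting with $u$. Given all relative ranks so far, the law of the next letter depends only on the position and on the number of nonzero letters so far. Conditioning on later letters therefore does not change $P(u)$.

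Let $x_j$ be the minimum of $P(u)$ over prefixes that end in $2$, have at most $j$ nonzero letters, and have at most $n-M$ zeros. Clearly $x_1\ge\dots\ge x_M$.

To prove (3), take a minimizing prefix for $x_j$. Extend it by $1$'s and $0$'s to a word $u^j$ of length $n$ with exactly $j$ nonzero letters. This is possible because $n-M\le n-j$.

The adversary sees $H$ and so knows $N$. If $N=j$ with $1\le j\le M$, it picks a uniformly random order among those whose word is $u^j$. The number of such orders is the same for every $H$ with $N=j$. So, given $N=j$, the input is distributed as an ROS input conditioned on the word $u^j$. The algorithm then accepts $\alpha_1$ with probability exactly $x_j$. Hence
$$qa\le\sum_{j=1}^Mpq^jx_j+q^{M+1}+o(1),$$
which is (3).

Next take any prefix $u$ with exactly $j\le M$ nonzero letters and at most $n-M$ zeros, and append $M-j$ letters $2$. The result has length at most $n$. The algorithm accepts at the appended letters with probabilities at least $x_{j+1},\dots,x_M$. These events are disjoint, and each requires getting past $u$. So the algorithm gets past $u$ with probability at least $x_{j+1}+\dots+x_M$.

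The empty prefix gives $\sum_jx_j\le1$. A prefix that ends at a position $\ell\le m-M$ has at most $n-M$ zeros, so the last assertion follows by averaging over prefixes. ∎

**Proposition 3.8.** *If $p\le1/e$ and $J>J_0$, then $a_J\le a_{J-1}$ and $r_J\le r_{J-1}$.*

The proof is in Appendix A.2.

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.5 and convexity show that the stated pairs are achievable.

Conversely, let $(a,r)\in\mathcal R(p)$, fix $M$, and apply Lemma 3.7 to the algorithm $\mathrm{ALG}'$ of Lemma 3.6. By (1), uniformly in $\ell\le m-M$,
$$m\sigma_\ell\ge\sum_{j=1}^Mx_jg_j(t_\ell)-o(1),\qquad m\pi_\ell\ge\sum_{j=1}^Mx_j\sum_{i<j}g_i(t_\ell)-o(1).$$
Lemma 3.3 now gives
$$qr\le\frac1e-\sum_{j=1}^Mx_jL_j+o(1).\tag{4}$$

Put $x_{M+1}=0$, $\theta_J=J(x_J-x_{J+1})$ for $1\le J\le M$, and $\theta_0=1-\sum_jx_j$. These weights are nonnegative, sum to $1$, and satisfy $x_j=\sum_{J\ge j}\theta_J/J$. Inequalities (3) and (4) become
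$$a\le\sum_{J=0}^M\theta_Ja_J+q^M+o(1),\qquad r\le\sum_{J=0}^M\theta_Jr_J+o(1).$$
By Proposition 3.8 we may move the weight of every $J>J_0$ to $J_0$. The convex hull of finitely many points is compact. So letting $n\to\infty$ and then $M\to\infty$ proves the theorem. ∎

**Corollary 3.9.** *Let $\gamma(p)$ be the largest $\gamma$ such that $(\gamma a^*(p),\gamma r^*(p))\in\mathcal R(p)$. As $p\to0$,*
$$1-\gamma(p)=(1+o(1))\sqrt{\tfrac e2\,p\ln\tfrac1p}.$$
*This is attained asymptotically by $A_J$ with $J\sim\sqrt{2\ln(1/p)/(ep)}$.*

The proof is in Appendix A.3.

## 4 Optimal in Both Models

In the ROS model, $A_1$ accepts a uniformly random high candidate. Define
$$\varphi_k=\frac1{1-p^k}\sum_{j\ge1}pq^j\,\frac{\min\{k,j\}}{j},\qquad\varphi=\inf_{k\ge1}\varphi_k.$$
By Lemma 2.1, $A_1$ is $(\varphi-o(1))$-competitive in that model. We show that an AOS-optimal algorithm cannot do better, even by using numerical values.

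**Theorem 4.1.** *For $0<p\le1/2$ and $r\ge0$, we have $(p,r)\in\mathcal R(p)$ if and only if $r\le\varphi$.*

*Proof.* By Lemma 3.2, $A_1$ attains $(p,\varphi)$. Conversely, let $\mathrm{ALG}$ attain $(p,r)$, and take $V$ and $\mathrm{ALG}'$ from Lemma 3.6. Inequality (3) gives $p\le px_1+pq(1-x_1)+q^M+o(1)$, that is,
$$1-x_1\le q^M/p^2+o(1).$$
In the ROS model, the first high candidate lies in the last $M$ positions with probability $o(1)$. Since $M$ is arbitrary, Lemma 3.7 implies that, except with probability $o(1)$, $\mathrm{ALG}'$ accepts the first high candidate whenever there is one.

Fix $k$. Consider an instance with $k$ *large* candidates of the same value $b\in V$, and $m-k$ *small* candidates with distinct values in $V$ below $b/n$. Run $\mathrm{ALG}$ on it in the ROS model. Let $\mathcal E$ be the event $N\ge k$, which says that all large candidates are online.

On $\mathcal E$, the values seen up to and including the first high candidate are distinct members of $V$. So $\mathrm{ALG}$ accepts that candidate, except with probability $o(1)$. Hence
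$$\Pr[\mathcal E,\ \text{a large candidate is accepted}]=\sum_{j\ge k}pq^j\,\frac kj+o(1).\tag{5}$$
It also follows that $\Pr[\mathcal E,\ \text{the last position is reached}]=o(1)$.

We claim that the last position is reached with probability at least $p-o(1)$. Replace a uniformly random small candidate by one of value $\Lambda$. When the new candidate is online, let the adversary present it last and shuffle the others uniformly. Given that it is online, the probability of reaching it does not depend on $\Lambda$. Letting $\Lambda\to\infty$, the AOS guarantee shows that this probability is at least $p-o(1)$.

Before the last position, this experiment has the law of our ROS instance conditioned on the last arrival being small. That event has probability $1-k/m$, which proves the claim.

Thus, with probability at least $p-o(1)$, the event $\mathcal E$ fails and the algorithm reaches a small last candidate. Therefore
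$$\Pr[\neg\mathcal E,\ \text{a large candidate is accepted}]\le1-q^k-p+o(1)=\sum_{j=1}^{k-1}pq^j+o(1).\tag{6}$$
By (5) and (6), $\mathbb E[\mathrm{ALG}]\le b\,(\varphi_k(1-p^k)+o(1))$. Since $\mathbb E[\max O]\ge b\,(1-p^k-o(1))$, we get $r\le\varphi_k$ for every $k$. ∎

**Theorem 4.2.** *For $p\in(0,1)$, we have $(a^*(p),r^*(p))\in\mathcal R(p)$ if and only if $p=1/e$.*

*Proof.* Summing the series gives
$$\varphi_1=\frac{p\ln(1/p)}q,\qquad\varphi_2=\frac{2p\ln(1/p)-pq}{1-p^2}.$$

*Case $p\le1/e$.* Theorem 3.1 gives $r^*(p)=1/(eq)$. If $p<1/e$, this exceeds $\varphi_1$, and Theorem 4.1 rules out the pair. If $p=1/e$, then $L_1=0$, and $A_1$ attains both optima.

*Case $1/e<p<1/2$.* Here $\ln(1/p)<1$, which is equivalent to $\varphi_1>\varphi_2$. So $\varphi_1>\varphi$. By Theorem 4.1 it suffices to show that $r^*(p)>\varphi$.

For a small $\delta>0$, modify $A_1$ so that after time $1-\delta$ it also accepts a candidate of relative rank $2$. The probability that two positions after time $1-\delta$ have relative rank at most $2$ is $O(\delta^2)$. Outside this event, the modified algorithm accepts whatever $A_1$ accepts. Outside the same event, it also accepts $\alpha_2$ if $\alpha_1\in H$ and $\alpha_2$ arrives after time $1-\delta$. This situation has probability $p\delta+o(1)$, and $A_1$ accepts nothing in it. Lemma 2.1 gives
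$$r^*(p)\ge\min\{\varphi_1,\ \varphi+p\delta\}-O(\delta^2),$$
which exceeds $\varphi$ for small $\delta$.

*Case $p\ge1/2$.* Here $a=1/2$ forces $r\le1/2$, whereas $r^*(p)\ge0.608$ by Theorem 5.1 below. ∎

## 5 Long History

**Theorem 5.1.** *For $1/2\le p<1$ and $0.392\le a\le1/2$, we have $(a,1-a)\in\mathcal R(p)$. No larger ROS ratio is possible for such $a$.*

*Proof.* The second statement is the bound $a+r\le1$. For the first, it suffices to treat $p=1/2$. Indeed, if $p>1/2$, discard a uniformly random set of $h-n$ history candidates. Conditioned on the discarded set, what remains is an instance with $h=n$.

Let $B$ accept the first candidate who beats the second-best member of $H$. Run $B$ with probability $x=2-4a\le0.432$, and run $A_1$ otherwise. We omit $o(1)$ terms below.

In the AOS model, $B$ accepts one of $\alpha_1,\dots,\alpha_i$ whenever these are online and $\alpha_{i+1},\alpha_{i+2}\in H$. These events are disjoint and have probabilities $2^{-i-2}$. So $B$ has $F_k\ge\frac14(1-2^{-k})$. By Lemmas 2.1 and 3.2, the mixture has ratio at least $\frac12-\frac x4=a$.

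In the ROS model, $A_1$ has
$$F_k=\frac12-2^{-k}\sum_{i\ge1}2^{-i-1}\frac i{k+i}\ \ge\ \frac12-(1-\ln2)\,2^{-k},$$
where we bounded the sum by its value at $k=1$.

The second-best member of $H$ is $\alpha_{j+1}$ with probability $j2^{-j-1}$. Given this with $j\ge2$, the candidate accepted by $B$ is uniform on $\alpha_1,\dots,\alpha_j$. So $B$ accepts $\alpha_1$ with probability $1/4$, and $\alpha_i$ with probability $2^{-i}$ for $i\ge2$. Thus $B$ has $F_k=\frac34-2^{-k}$, and the mixture has
$$F_k\ge(1-a)-(1-\ln2+x\ln2)\,2^{-k}.$$
The last parenthesis is at most $1-a=\frac12+\frac x4$ when $x\le(\ln2-\frac12)/(\ln2-\frac14)=0.435\ldots$, so Lemma 2.1 applies. ∎

Let $w(y)=y(1-\ln y)+\beta-1$, where $\beta\in(1.34,1.35)$ is the Kertz constant, defined by $\int_0^1dy/w(y)=1$ [11]. The bounds $r\le1/\beta$ and $a+r\le1$ from [9] leave room for the pair $(1-1/\beta,1/\beta)\approx(0.255,0.745)$. We show that $a$ must in fact vanish as $r$ approaches $1/\beta$. We have not optimized the exponent or the constant.

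**Theorem 5.2.** *For every $p\in(0,1)$, each $(a,r)\in\mathcal R(p)$ satisfies $r\le1/\beta-a^3/1250$.*

*Proof.* We first recall the extremal distribution. We have $w'(y)=\ln(1/y)$ and $\beta-1\le w\le\beta$ on $[0,1]$. Let $y(s)$ solve $y'=-w(y)$ with $y(0)=1$, so that $y(1)=0$. Put
$$\Phi(y)=\int_0^y\frac{d\eta}{w(\eta)^2},\qquad v(s)=\Phi(y(s)).$$
Then $v'(s)=-1/w(y(s))$, $v(s)\le(1-s)/(\beta-1)$, and $\Phi(y)\ge y/\beta^2$.

Let $Z$ be uniform on $[0,n]$, and let $X=\Phi(e^{-Z})+\frac n\beta\mathbf 1[Z\le1/n]$. Then
$$n\,\mathbb E(X-v(s))^+\le\frac1\beta+\int_{y(s)}^1\frac{\ln(1/\eta)}{w(\eta)^2}\,d\eta=\frac1{w(y(s))}=-v'(s).\tag{7}$$
For independent copies $X_1,\dots,X_n$, the smallest $Z_i$ converges in law to a standard exponential variable. Hence
$$\mathbb E\max_iX_i\to\frac1\beta+\int_0^1\frac{1-\eta}{w(\eta)^2}\,d\eta=\beta v(0).\tag{8}$$
The last equality holds because $(\eta/w)'=(\beta-1+\eta)/w^2$.

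Run an algorithm attaining $(a,r)$ on a history and online values that are i.i.d. copies of $X$. Let $v_i=v(i/n)$, and let $s_i$ be the probability of reaching the $i$-th online value. Put
$$\Delta_i=\mathbb E\big[(X_i-v_i)^+\,;\ X_i\text{ is reached and rejected}\big].$$
Since $X_i$ is independent of the past,
$$\mathbb E[X_i\,;\ X_i\text{ is accepted}]+s_{i+1}v_i\le s_i\big(v_i+\mathbb E(X-v_i)^+\big)-\Delta_i.$$
By (7), the parenthesis is at most $v_i+|v'(i/n)|/n$. As $v'$ is monotone and bounded, this is at most $v_{i-1}$ plus errors whose sum is $O(1/n)$. Summing over $i$ gives $\mathbb E[\mathrm{ALG}]\le v(0)-\sum_i\Delta_i+o(1)$. Together with (8) and $v(0)\le1/(\beta-1)$, this yields
$$r\le\frac1\beta-\frac{\beta-1}\beta\sum_i\Delta_i+o(1).\tag{9}$$

It remains to bound $\sum_i\Delta_i$ when $a>0$. Let $\delta=a(\beta-1)/(4\beta^2)$. Let $\mathcal G$ be the event that the largest of $X_1,\dots,X_{n-1}$ is among the last $\lceil\delta n\rceil$ of them. It has probability $\delta+o(1)$, and it is independent of the history and of the unordered set $\{X_1,\dots,X_{n-1}\}$.

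Consider an AOS instance made of $m-1$ independent copies of $X$ and one candidate of value $\Lambda$. When that candidate is online, the adversary presents it last and orders the others uniformly subject to $\mathcal G$. Letting $\Lambda\to\infty$, the AOS guarantee shows that in the i.i.d. experiment $\Pr[X_n\text{ is reached}\mid\mathcal G]\ge a-o(1)$.

Also, $\Pr[\max_{i<n}X_i<\Phi(a/2)\mid\mathcal G]\to a/2$. So with probability at least $\delta a/2-o(1)$, the algorithm reaches and rejects a value $X_i\ge a/(2\beta^2)$ at an index with $v_i\le a/(4\beta^2)+o(1)$. Thus $\sum_i\Delta_i\ge\delta a^2/(8\beta^2)-o(1)$. By (9),
$$r\le\frac1\beta-\frac{(\beta-1)^2}{32\beta^5}\,a^3\le\frac1\beta-\frac{a^3}{1250}.\qquad∎$$

## 6 Discussion

The cost of not knowing the arrival model is not monotone in the sample size. It vanishes in relative terms as $p\to0$, it is zero at $p=1/e$, and simultaneous optimality fails at every other $p$.

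The main open question is to determine $\mathcal R(p)$ for $p>1/e$. In particular, we do not know where its boundary leaves the line $a+r=1$ when $p\ge1/2$.

Lemma 3.7 uses the fact that the order may depend on the history, as it may in [9]. An adversary who must fix the order before the sample is drawn might permit a better trade-off. It would also be interesting to know whether a single secret attempt gives similar protection when several candidates may be accepted.

## A Omitted Proofs

### A.1 Proof of Proposition 3.4

For $J=1$ we have $Q_1=pq(\ln\frac1p-1)\ge0$. Let $J\ge2$. Then $q^2\ge1/2$, so $p<0.293$.

Both $1-z^J$ and $q-t$ decrease in $t$. Also $z\le q$ and $\int_p^1(q-t)dt=q(1-3p)/2>0$. By Chebyshev's integral inequality, the first integral in $Q_J$ is at least $(1-q^J)\,q(1-3p)/2$.

For $t\le1/e$ we have $D(t)=\frac1e(\frac1e-p)\ge0$. For $t\ge1/e$, the inequality $\ln(1/t)\ge2(1-t)/(1+t)$ gives
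$$\frac{D(t)}{t^2}\ge\frac{(1-t)(1-2p-t)}{t(1+t)}.$$
This is negative only for $t>1-2p$, where $t(1+t)\ge2q(1-2p)$. So the negative part of $D(t)/t^2$ has integral at most $2p^3/(3q(1-2p))$. By Chebyshev's sum inequality,
$$t^2\sum_{j=1}^J(j-1)g_j(t)\le p\sum_{j=1}^J(j-1)q^{j-1}\le\frac{(J-1)(1-q^J)}2.$$
It therefore suffices to check that
$$3q^2(1-2p)(1-3p)\ge2(J-1)p^3.$$

If $J=2$, then $p<0.293$ makes the left side larger than $0.07$ and the right side smaller than $0.06$. If $J\ge3$, then $q^J\ge1/2$ gives $p<0.21$ and $Jp\le\ln2$. The left side is then larger than $0.39$ and the right side smaller than $0.07$. ∎

### A.2 Proof of Proposition 3.8

The number $a_J$ is the average of the decreasing sequence $p,pq,\dots,pq^{J-1}$, so $a_J\le a_{J-1}$. For the second claim we must show that $JL_J\ge\sum_{j\le J}L_j$, given that $J\ge2$ and $q^J<1/2$.

Let $\psi(t)=1-z^J-J(1-z)z^{J-1}$. This equals $\Pr[\mathrm{Bin}(J,p/t)\ge2]$, so it decreases in $t$. Since $\sum_{j\le J}z^{j-1}-Jz^{J-1}=\frac tp\psi(t)$, the definition of $L_j$ gives
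$$p\Big(JL_J-\sum_{j=1}^JL_j\Big)=\int_{1/e}^1\psi(t)\,t(1+\ln t)\,dt-p\int_p^{1/e}\psi(t)\Big(\frac1{et}-1\Big)dt.\tag{10}$$

Put $x=q^J<1/2$. For fixed $x$, the function $s(x^{-1/s}-1)$ decreases in $s>0$. Hence
$$\psi(1)=1-x-xJ(x^{-1/J}-1)\ge1-x-2x(x^{-1/2}-1)=(1-\sqrt x)^2>0.085.$$
So the first term on the right of (10) is at least $0.085\,(1+e^{-2})/4>0.024$.

Since $\psi\le1$, the subtracted term is at most $f(ep)/e^2$, where $f(y)=y\ln(1/y)-y+y^2$ on $(0,1]$. The function $f$ tends to $0$ at both endpoints. Its derivative $\ln(1/y)-2+2y$ is convex, is negative at $0.21$, and vanishes at $1$. So any interior critical point has $y<0.21$, and at such a point $f(y)=y(1-y)<0.166$. The subtracted term is therefore less than $0.166/e^2<0.023$, and (10) is positive. ∎

### A.3 Proof of Corollary 3.9

Here $o(1)$ refers to $p\to0$. Put $\varepsilon=\sqrt{(e/2)p\ln(1/p)}$. For $J\ge1$, the relative ROS loss is $\lambda_J=1-r_J/r_0=\frac eJ\sum_{j\le J}L_j$, where
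$$\sum_{j=1}^JL_j=\int_p^{1/e}(1-z^J)\Big(\frac1{et}-1\Big)dt+\sum_{j=1}^J\int_{1/e}^1(1-z^{j-1})(1+\ln t)\,dt.\tag{11}$$

For $j\le J_0$ we have $1-z^{j-1}\ge1-q^{j-1}\ge(j-1)p/2$. So $\lambda_J\ge(J-1)p/4$ for $J\le J_0$. This is much larger than $\varepsilon$ if $J>p^{-2/3}$.

Now let $J\le p^{-2/3}$ and $\kappa_J=\sum_{i\le J}1/i$. Substituting $u=p/t$ gives
$$\int_p^{1/e}(1-z^J)\frac{dt}t=\int_{ep}^1\frac{1-(1-u)^J}u\,du=\kappa_J-O(Jp).$$
Also $\int_p^{1/e}(1-z^J)dt\le\int_0^1\min\{1,Jp/t\}dt=o(1)$. The last sum in (11) is $(1+o(1))J(J-1)p/4$, because $\int_{1/e}^1(1+\ln t)\,dt/t=1/2$. Uniformly in this range,
$$\lambda_J=(1+o(1))\Big(\frac{\kappa_J}J+\frac{e(J-1)p}4\Big).$$

For $J\le p^{-1/2}$, the term $\kappa_J/J$ is much larger than $\varepsilon$. For larger $J$ we have $\kappa_J\ge\frac12\ln\frac1p$, and the AM–GM inequality gives $\lambda_J\ge(1-o(1))\varepsilon$.

For $J\sim\sqrt{2\ln(1/p)/(ep)}$ we get $\lambda_J=(1+o(1))\varepsilon$. The relative AOS loss of this choice is $1-a_J/p\le Jp/2=(1+o(1))\varepsilon/e$. Hence $1-\gamma(p)\le(1+o(1))\varepsilon$.

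Conversely, a convex combination in Theorem 3.1 whose first coordinate is at least $\gamma p$ puts weight at least $\gamma$ on the indices $J\ge1$. So $1-\gamma(p)\ge\gamma(p)\min_{1\le J\le J_0}\lambda_J\ge(1-o(1))\varepsilon$. ∎

## References

[1] N. Buchbinder, K. Jain, M. Singh. Secretary problems via linear programming. *Mathematics of Operations Research*, 2014.

[2] J. Correa, A. Cristi, B. Epstein, J. A. Soto. Sample-driven optimal stopping: from the secretary problem to the i.i.d. prophet inequality. *Mathematics of Operations Research*, 2024.

[3] J. Correa, A. Cristi, L. Feuilloley, T. Oosterwijk, A. Tsigonias-Dimitriadis. The secretary problem with independent sampling. SODA 2021. arXiv:2011.07869.

[4] J. Correa, P. Dütting, F. Fischer, K. Schewior, B. Ziliotto. Unknown i.i.d. prophets: better bounds, streaming algorithms, and a new impossibility. ITCS 2021. arXiv:2007.06110.

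[5] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 1963.

[6] J. P. Gilbert, F. Mosteller. Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 1966.

[7] R. L. Graham, B. L. Rothschild, J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.

[8] T. P. Hill, R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 1982.

[9] H. Kaplan, D. Naori, D. Raz. Competitive analysis with a sample and the secretary problem. SODA 2020. arXiv:1907.05350.

[10] G. Kehne, T. Kesselheim. Prophet and secretary at the same time. arXiv:2511.09531, 2025.

[11] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: a complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 1986.

[12] A. Liu, R. Paes Leme, M. Pál, J. Schneider, B. Sivan. Variable decomposition for prophet inequalities and optimal ordering. EC 2021.

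[13] V. Mirrokni, S. Oveis Gharan, M. Zadimoghaddam. Simultaneous approximations for adversarial and stochastic online budgeted allocation. SODA 2012.

[14] S. Moran, M. Snir, U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 1985.

[15] J. A. Soto, F. Valdevenito. Secretary problems with interactive ordinal queries. arXiv:2609.19016, 2026.
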